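# Bootstrap Confidence Intervals for the Expected Kullback-Leibler Discrepancy in Mixed Model Selection

Claude

*Autonomous unpublished manuscript*

*Abstract:* A bootstrap confidence interval is constructed for the difference between the expected Kullback-Leibler discrepancies of two fitted models, at the actual sample size. The cases are independent and identically distributed. The log likelihoods have bounded second moments and are linear in $d$ statistics with subexponential tails, as in mixed models with compact parameter spaces, finitely many random-effects designs and sub-Gaussian data. Once the number of cases is large relative to $d^6$, up to logarithms, coverage holds to a chosen tolerance, uniformly over all fitting rules based on these statistics. The models may be nested or not, misspecified, unidentified, or fitted on a boundary. For maximum likelihood under stability conditions, the expected length is bounded. Its leading term is about one percent above that of the usual 95% normal interval. In smooth problems the bound is free of the dimension and has the optimal order for the Gaussian limit problem. The main tool is an exact interval for the expectation of an arbitrary statistic of one Gaussian vector with known covariance.

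*Key words:* AIC, boundary, Kullback-Leibler information, needle decomposition, uniform inference

## 1. Introduction

The Akaike (1973) information criterion, AIC, ranks fitted models by estimating their expected Kullback-Leibler discrepancy, $\Delta$. Building on Efron (1983), Cavanaugh and Shumway (1997) and Shibata (1997), Shang and Cavanaugh (2008) studied two bootstrap estimators of $\Delta$ for linear mixed models, AICb1 and AICb2. They closed by asking for bootstrap confidence intervals that could show whether two values of $\Delta$ really differ. They also raised the case in which no candidate has the true covariance structure.

The classical interval is the AIC difference plus or minus a normal quantile times a standard error (Linhart, 1988; Vuong, 1989; see also Shimodaira, 1997, and Commenges et al., 2008). It is justified when the models are well separated. When they are close, the difference need not be approximately normal.

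Mixed models add a further difficulty. If a random intercept is superfluous, the fits with and without it coincide about half the time, and the estimated standard error is then zero. Near such a boundary the correct penalty depends on quantities that cannot be estimated consistently (Greven and Kneib, 2010; Mitchell, Allman, and Rhodes, 2022), and the bootstrap is inconsistent (Andrews, 2000).

We give an interval whose validity is unaffected by these problems. It records how far the AICb1 difference moves when the cases are reweighted, and adds an observable allowance for irregularity. We assume independent and identically distributed cases, log likelihoods linear in $d$ light-tailed statistics, a bound on their second moments, and a sample that is large relative to $d^6$. Coverage is then uniform over all fitting rules based on those statistics, including discontinuous rules such as estimation after selection. Despite this generality, the main term of the interval is calibrated with one degree of freedom rather than $d$.

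The closest uniform results are those of Shi (2015), Schennach and Wilhelm (2017) and Liao and Shi (2020). They concern the discrepancy at the pseudo-true parameters, which omits the estimation cost that AIC is meant to measure, and they require regular fits. Cross-validation intervals (Bayle et al., 2020; Austern and Zhou, 2025) require stability of the fitting rule. Luo and Barber (2024) show that, without assumptions, black-box inference on expected risk has little power unless the available sample is much larger than the training sample. Our restriction to $d$ known statistics avoids that obstruction.

Several ingredients are borrowed. Intervals formed by reweighting come from empirical likelihood (Owen, 2001), whose calibration rests on differentiability (Duchi, Glynn, and Namkoong, 2021). Gaussian perturbation penalties are due to Breiman (1992) and Ye (1998), and are analyzed by Oliveira, Lei, and Tibshirani (2021). Spending a little probability on a crude nuisance region follows Berger and Boos (1994).

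The new step is to replace differentiability by the localization method of Lovász and Simonovits (1993), in the form proved by Klartag (2017). For the median of a statistic, an analogous bound follows from Gaussian isoperimetry (Borell, 1975). For the mean, the inequality of Bobkov and Götze (1999) gives a Chernoff-type bound with a scale that must be fixed in advance. Theorem 1 needs no such scale and nearly attains the normal quantile.

Section 2 defines the interval, and Section 3 describes the assumptions. Section 4 presents the results on coverage and length. Section 5 discusses limitations. Proofs are in the Appendix.

## 2. The Bootstrap Interval

Let $O_1,\dots,O_m$ be independent copies of a case $O$. In a mixed model, $O_i=(y_i,X_i,Z_i)$ consists of $n_i$ responses and their design matrices. A candidate specifies a mean $X_i\beta$ and a covariance matrix $V_i(\theta)$, such as $Z_iDZ_i'+\sigma^2I$. Up to a constant, minus twice the log likelihood of a case is

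$$\ell(\theta,O_i)=\log|V_i(\theta)|+(y_i-X_i\beta)'V_i(\theta)^{-1}(y_i-X_i\beta).\tag{2.1}$$

The data need not follow this model.

Consider two candidates, with losses $\ell_j$, parameter spaces $\Theta_j$ and estimators $\hat\theta_j$. With $O$ independent of the sample, put

$$\Delta_j=m\,E\{\ell_j(\hat\theta_j,O)\},\qquad \Delta_{12}=\Delta_1-\Delta_2 .$$

Our target is $\Delta_{12}$. Taking $\ell_2=0$ gives the expected discrepancy of a single model.

For real weights $w=(w_1,\dots,w_m)'$ summing to $m$, let $\hat\theta_j(w)$ be the fit to the weighted sample (see Assumption 1). Let $e(w)$ be the vector with entries

$$e_i(w)=\ell_1(\hat\theta_1(w),O_i)-\ell_2(\hat\theta_2(w),O_i),$$

and write $|e|_\circ^2=\sum_i(e_i-\bar e)^2$. Fix $v\in(0,1]$, and draw bootstrap weights

$$w^*=w+\sqrt v\,\gamma,\qquad \gamma\sim N(0,\,I-\mathbf 1\mathbf 1'/m).$$

With $E_*$ denoting expectation over $\gamma$, define

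$$\begin{aligned}
A(w)&=w'e(w)+v^{-1}E_*\{(w-w^*)'e(w^*)\},\\
\rho(w)&=|e(w)-E_*e(w^*)|_\circ,\\
s(w)&=\{|e(w)|_\circ^2+E_*|e(w^*)|_\circ^2\}^{1/2}.
\end{aligned}\tag{2.2}$$

For $v=1$, $A(\mathbf 1)$ is the difference of the two AICb1 values, with Gaussian weights in place of multinomial counts. The quantity $\rho$ compares the fits with their bootstrap averages. It is negligible in smooth problems and becomes appreciable near a boundary or a jump.

Fix $\alpha\in(0,1)$ and a tolerance $\delta\in(0,1/2)$. With $d$ as in Assumption 1 below, let

$$z=\Phi^{-1}(1-\alpha/2),\qquad c=\sqrt d+\sqrt{2\log(1/\delta)} .$$

For $r\ge0$, define

$$\begin{aligned}
A_+(r)&=\sup_w\{A(w)+(c+r)\rho(w)+\delta(1+r)s(w)\}+\delta,\\
A_-(r)&=\inf_w\{A(w)-(c+r)\rho(w)-\delta(1+r)s(w)\}-\delta,
\end{aligned}$$

where $w$ ranges over weights summing to $m$ with Euclidean distance $|w-\mathbf 1|\le r$. Let $\zeta$ be standard normal, and let $E_\zeta$ integrate over $\zeta$ alone. The interval is

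$$\mathcal I=\big[E_\zeta A_-(r_\zeta),\ E_\zeta A_+(r_\zeta)\big],\qquad r_\zeta=(1+\delta)|\zeta+z|+\delta.\tag{2.3}$$

Averaging over the radius is essential. An expectation can be dominated by rare samples far from the observed one, which a search at any fixed radius would miss. The term in $\rho$ accounts for the bias of AICb1. The remaining terms in $\delta$ absorb errors of normal approximation and covariance estimation.

## 3. Description of the Assumptions

Coverage requires only the first two assumptions.

**Assumption 1**

(i) There is a known statistic $T(O)\in\mathbb R^d$ such that $\ell_j(\theta,O)=\phi_{j0}(\theta)+\phi_j(\theta)'T(O)$ for $j=1,2$, with Borel coefficients.

(ii) $\hat\theta_j(w)$ is a Borel function of $\sum_iw_iT(O_i)$, defined on $\mathbb R^d$ with values in $\Theta_j$, and $\hat\theta_j=\hat\theta_j(\mathbf 1)$.

In the mixed models of Proposition 1 below, part (ii) allows maximum likelihood, REML, penalized likelihood, and any of these after selection by AIC. A rule defined only for attainable sums may be extended in any Borel manner.

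**Assumption 2**

There are constants $K\ge1$ and $M\ge3$ such that:

(i) $E\exp\{|u'(T-ET)|/K\}\le2$ whenever $\operatorname{Var}(u'T)=1$;

(ii) $E\{\ell_j(\theta,O)^2\}\le M^2$ for all $\theta\in\Theta_j$ and $j=1,2$.

To state the conditions on length, we standardize. Let $\xi=\operatorname{Cov}(T)^{-1/2}(T-ET)$. If the covariance is singular, we work on its range, which only lowers the dimension in the bounds below. The fits are functions of

$$x(w)=m^{-1/2}\sum_iw_i\xi_i .$$

For the fits at a point $x$, write

$$\ell_1(\hat\theta_1,O)-\ell_2(\hat\theta_2,O)=m^{-1}a(x)+m^{-1/2}g(x)'\xi.\tag{3.1}$$

With $S=x(\mathbf 1)$, we have

$$\Delta_{12}=E\,a(S),\qquad |a|\le2mM,\qquad |g|\le2\sqrt m\,M.\tag{3.2}$$

For maximum likelihood, the fits at $x=0$ are pseudo-true parameters. Hence $|g(0)|=\sqrt m\,\omega$, where $\omega$ is the standard deviation of the loss difference at those parameters. Put $\Gamma(x)=g(x)-g(0)$.

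**Assumption 3**

Each $\hat\theta_j(w)$ minimizes $\sum_iw_i\ell_j(\theta,O_i)$ over $\Theta_j$, and one of the following holds for all $x$, with a constant $K_1$:

(a) $|\Gamma(x)|\le K_1|x|$;

(b) $|\Gamma(x)-\Gamma_0(x)|\le K_1|x|^2/\sqrt m$, where $\Gamma_0$ is $K_1$-Lipschitz and $\Gamma_0(0)=0$;

(c) $|\Gamma(x)-Hx|\le K_1|x|^2/\sqrt m$ for a matrix $H$.

The three cases accommodate singular, boundary and regular problems, respectively.

**Proposition 1.** *In (2.1), suppose that $(n_i,Z_i)$ takes finitely many values and determines the function $V_i(\cdot)$. Suppose that the entries of $y_i$ and $X_i$ are sub-Gaussian, that each $\Theta_j$ is compact, and that $V_i(\cdot)$ is continuous and positive definite on it. Then Assumptions 1(i) and 2 hold. If $(n_i,Z_i)$ is constant and $(y_i,X_i)$ is jointly normal, $K$ is an absolute constant.*

*For maximum likelihood, Assumption 3 holds with $K_1$ independent of $m$ in the following forms.*

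- *Form (b) holds if each $\Theta_j$ is convex, $V_i(\cdot)$ is smooth, and $E\ell_j(\theta,O)$ has a unique minimizer with positive definite Hessian. The minimizer may lie on the boundary.*
- *Form (c) holds if, in addition, both minimizers are interior.*
- *Form (a) holds if each candidate either meets the conditions for (b) or contains the true conditional mean and covariance. In the latter case, identifiability and normality are not needed.*

## 4. Presentation of the Results

### 4.1 Coverage

The first theorem is exact in every dimension.

**Theorem 1.** *Let $Y\in\mathbb R^d$ have a density proportional to $\exp\{-|y|^2/2-\psi(y)\}$, where $\psi$ is an unknown smooth convex function. This includes $N(\mu,I)$ with $\mu$ unknown. Let $f$ be any Borel function with $E\{|f(Y)|(1+|Y|)\}<\infty$. Then, with probability at least $1-\alpha$,*

$$E_\zeta\inf_{|h|\le|\zeta+z|}f(Y+h)\ \le\ E f(Y)\ \le\ E_\zeta\sup_{|h|\le|\zeta+z|}f(Y+h).\tag{4.1}$$

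For normal $Y$ and linear $f$, the half-width is the standard deviation of $f(Y)$ times

$$\kappa=E|\zeta+z|.$$

At $\alpha=0.05$, $\kappa=1.979$ and $z=1.960$. Validity for all statistics therefore costs less than one percent in length for linear ones. As one application, taking $f$ to be Stein's (1981) unbiased risk estimate gives a finite-sample interval for the risk of a weakly differentiable estimator of a normal mean, subject to the stated integrability.

Our main result is the following.

**Theorem 2.** *Under Assumptions 1 and 2, there is a constant $C_0\ge1$, depending only on $K$, such that*

$$m\ \ge\ C_0\,\frac{d^6\log^2(mM)}{v^2\delta^4}\tag{4.2}$$

*implies*

$$P(\Delta_{12}\in\mathcal I)\ \ge\ 1-\alpha-2\delta .$$

The distribution, the models and the fitting rules may all change with $m$. For example, take $v=1$ and $\delta=1/\log m$. The asymptotic coverage is then at least $1-\alpha$, uniformly over all problems with a given $K$, $M\le m$ and $d\le m^{1/7}$. In particular, it is uniform as a variance component approaches zero, as two models merge, and as two local maxima of the expected likelihood become tied.

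### 4.2 Length

Write $|\mathcal I|$ for length and $\|\cdot\|_F$ for the Frobenius norm.

**Theorem 3.** *Under Assumptions 1–3 and (4.2),*

$$E|\mathcal I|\ \le\ 2(\kappa+C\delta)\sqrt m\,\omega+C(\delta+\mathcal R),$$

*where $C$ depends only on $K$, $K_1$ and $\alpha$, and*

$$\mathcal R=\begin{cases}c^2/\sqrt v&\text{under (a)},\\ c/\sqrt v+c^2\sqrt v&\text{under (b)},\\ \|H\|_F&\text{under (c)}.\end{cases}$$

For separated models the first term dominates, and as $\delta\to0$ it is $\kappa/z$ times the classical length $2z\sqrt m\,\omega$. For fixed $\delta$, the remainder has order $d$ under (a) with $v=1$, and order $d^{3/4}$ under (b) with $v=1/c$. Thus, for fixed $d$ and $\delta$, the expected length stays bounded whenever $\sqrt m\,\omega$ does.

Under (c), the dimension does not appear in the bound. For two regular, correctly specified, nested normal models differing by $q$ parameters, $\omega=0$ and $\|H\|_F=2\sqrt q$. The expected length is then $O(\sqrt q)$, however many parameters the models share, subject to (4.2).

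For lower bounds, consider the version of the problem in which the normal approximation is exact and the covariance is known. One observes $S\sim N(\mu,I_d)$, and by (3.1) the target is

$$\Delta_{12}(\mu)=E_\mu\{a(S)+g(S)'\mu\}.$$

**Theorem 4.** *In this Gaussian problem, let $\mathcal J$ be any interval that covers $\Delta_{12}(\mu)$ with probability at least $2/3$ for every $\mu$. There is an absolute constant $c_0>0$ for which the following hold.*

*(i) For maximum likelihood fits with $g(x)=g(0)+Hx$ and $H$ symmetric,*

$$E_0|\mathcal J|\ge c_0\{|g(0)|+\|H\|_F\}.$$

*(ii) For every sufficiently large $d$, there is a pair of models satisfying Assumption 3(a), with $K_1=4$ and $\omega=0$, for which $E_0|\mathcal J|\ge c_0d$.*

Part (i) matches the order in Theorem 3(c), apart from the tolerance $\delta$, for each individual pair of models. Part (ii) shows that the order $d$ in Theorem 3(a) is unavoidable in the worst case.

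## 5. Conclusion and Further Directions

Within Assumptions 1 and 2, and for samples satisfying (4.2), the interval (2.3) answers the question of Shang and Cavanaugh. Declaring two expected discrepancies different when it excludes zero gives a test of level at most $\alpha+2\delta$. Neither candidate needs the right mean or covariance structure, and the bootstrap need not be consistent.

The constant $C_0$ is not explicit and (4.2) is demanding, so Theorem 2 is a large-sample guarantee. The results use exact bootstrap averages and global extrema over a $d$-dimensional ellipsoid, which may be expensive to compute for irregular fits. We have not studied numerical performance.

Three questions remain. Fixed designs and continuously distributed random-effects covariates are not covered. The length is bounded only under Assumption 3. For Lipschitz fits of growing dimension, there is a gap between the upper bound $d^{3/4}$ and the lower bound $d^{1/2}$ given by Theorem 4(i).

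## Appendix

Suprema of Borel functions over balls are universally measurable, and probabilities refer to completed measures. Unless stated otherwise, $C$ is a constant depending only on $K$, and it may change from line to line.

### A.1 Proof of Theorem 1

We use the Euclidean case of Theorem 1.2 of Klartag (2017). For $d=1$ it is trivial, with the line as the only piece.

**Lemma 1 (Klartag).** *Let $P$ be the law of $Y$, and let $f$ be as in Theorem 1. There is a partition of $\mathbb R^d$ into sets $J$ and a disintegration $P=\int P_J\,\nu(dJ)$ into probability measures, with $\nu$ a probability measure, such that for $\nu$-almost every $J$:*

*(i) $\int f\,dP_J=Ef(Y)$;*

*(ii) either $P_J$ is a point mass, or it is carried by an open interval of a line and has an arclength density $e^{-\Psi}$ with $\Psi''\ge1$.*

Fix a piece that is not a point, and let $F_J$ be its distribution function in arclength. The monotone map carrying the standard normal law to a density $e^{-\Psi}$ with $\Psi''\ge1$ is 1-Lipschitz (Caffarelli, 2000). Here that map is $F_J^{-1}\circ\Phi$. Thus $P_J$ is the law of $\tau(\zeta)$ for a 1-Lipschitz map $\tau:\mathbb R\to\mathbb R^d$.

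Let $y=\tau(t)$ with $|t|\le z$. Such points have $P_J$-probability $1-\alpha$. Put $u_y(r)=\sup_{|h|\le r}f(y+h)$, which is nondecreasing in $r$. Then

$$Ef(Y)=E_\zeta f(\tau(\zeta))\le E_\zeta\,u_y(|\zeta-t|)\le E_\zeta\,u_y(|\zeta+z|).$$

The first inequality uses $|\tau(\zeta)-y|\le|\zeta-t|$. The second holds because $|\zeta-t|$ is stochastically increasing in $|t|$. The same argument gives the lower bound in (4.1) at the same points $y$.

If $P_J$ is a point mass at $y$, then $f(y)=Ef(Y)$ and (4.1) holds there. The set on which (4.1) fails therefore has $P_J$-measure at most $\alpha$ for almost every $J$. Integrating over $\nu$ proves the theorem. ∎

### A.2 Proof of Theorem 2

Let $\hat\Sigma=m^{-1}\sum_i(\xi_i-\bar\xi)(\xi_i-\bar\xi)'$. Applying Rosenthal's inequality to each coordinate gives, for every fixed $p\ge2$,

$$(E|S|^p)^{1/p}\le C_p\sqrt d,\qquad (E\|\hat\Sigma-I\|_F^p)^{1/p}\le C_p\,d/\sqrt m.\tag{A.1}$$

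The admissible weights at radius $r$ are mapped by $x(\cdot)$ onto the ellipsoid

$$\mathcal B_r=\{S+\hat\Sigma^{1/2}h:\ |h|\le r\}.$$

If $x=x(w)$, then $x(w^*)=x^*=x+\sqrt v\,G^*$, where $G^*\sim N(0,\hat\Sigma)$ given the data. Put

$$\hat g(x)=E_*g(x^*),\qquad \hat b(x)=v^{-1/2}E_*\{g(x^*)'G^*\}.$$

By (3.1), the definitions (2.2) become

$$\begin{aligned}
A&=a(x)+g(x)'x-\hat b(x),\\
\rho&=|\hat\Sigma^{1/2}\{g(x)-\hat g(x)\}|,\\
s^2&=|\hat\Sigma^{1/2}g(x)|^2+E_*|\hat\Sigma^{1/2}g(x^*)|^2.
\end{aligned}\tag{A.2}$$

Let $g^\circ$ and $b^\circ$ be the versions of $\hat g$ and $\hat b$ with $I$ in place of $\hat\Sigma$. Since $g$ is bounded, $g^\circ$ is smooth with bounded derivatives. Differentiating the Gaussian kernel shows that $b^\circ=\operatorname{div}g^\circ$. For $G\sim N(0,I)$, Gaussian integration by parts gives

$$E\{g^\circ(G)'G-b^\circ(G)\}=0.\tag{A.3}$$

We add this mean-zero term to the unobservable discrepancy, and define

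$$F(x,u)=a(x)+g^\circ(u)'u-b^\circ(u).$$

The next lemma shows that $F$ is bracketed by the quantities in (2.2).

**Lemma 2.** *There are absolute constants $\eta_0\le1/2$ and $C$ such that, if $|x-u|/\sqrt v+\|\hat\Sigma-I\|_F\le\eta\le\eta_0$, then*

$$|F(x,u)-A|\le|u|\,\rho+C\eta\,\big(|u|+\sqrt{d/v}\big)\,s,$$

*where $A$, $\rho$ and $s$ are evaluated at $x$.*

**Proof:** By (A.2),

$$F(x,u)-A=\{\hat g(x)-g(x)\}'u+g(x)'(u-x)+\{g^\circ(u)-\hat g(x)\}'u+\{\hat b(x)-b^\circ(u)\}.$$

We have $\|\hat\Sigma^{-1/2}\|\le1+\eta$ and $\rho\le\sqrt2\,s$. So the first term is at most $|u|\rho+\sqrt2\,\eta|u|s$ in absolute value, and the second is at most $2\eta s$.

For the other two terms, put $n=(u-x)/\sqrt v$ and $B=\hat\Sigma-I$. Let $\mathcal L$ be the density of $N(n,I)$ with respect to $N(0,\hat\Sigma)$, evaluated at $G^*$. Writing $G^*=\hat\Sigma^{1/2}U$ with $U$ standard normal,

$$\log\mathcal L=-\tfrac12(U'BU-\operatorname{tr}B)+n'\hat\Sigma^{1/2}U+\tfrac12\{\log\det(I+B)-\operatorname{tr}B-|n|^2\}.$$

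The first two terms have subexponential norm at most $C\eta$, and the last is $O(\eta^2)$. Since $|e^t-1|\le|t|e^{|t|}$, a small enough $\eta_0$ gives

$$(E_*|\mathcal L-1|^4)^{1/4}\le C\eta .$$

A change of measure yields

$$g^\circ(u)=E_*\{\mathcal L\,g(x^*)\},\qquad b^\circ(u)=v^{-1/2}E_*\{\mathcal L\,g(x^*)'(G^*-n)\}.$$

Now $(E_*|g(x^*)|^2)^{1/2}\le2s$ and $(E_*|G^*|^4)^{1/4}\le C\sqrt d$. By Hölder's inequality,

$$|g^\circ(u)-\hat g(x)|\le C\eta s,\qquad |b^\circ(u)-\hat b(x)|\le C\eta\sqrt{d/v}\,s .$$

Adding the four bounds proves the lemma. ∎

We also use Theorem 1.1 of Zaitsev (1987), converted to a coupling by the theorem of Strassen (1965).

**Lemma 3 (Zaitsev).** *Let $U_1,\dots,U_m$ be independent centered vectors in $\mathbb R^d$ such that, for all $t,u\in\mathbb R^d$ and integers $k\ge3$,*

$$|E(t'U_i)^2(u'U_i)^{k-2}|\le\tfrac12\,k!\,(\tau|u|)^{k-2}E(t'U_i)^2 .$$

*For each $\epsilon>0$, their sum can be coupled with a centered Gaussian vector of the same covariance so that the two differ by more than $\epsilon$ with probability at most $Cd^{5/2}\exp\{-\epsilon/(Cd^{5/2}\tau)\}$. Here $C$ is absolute.*

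Assumption 2(i) gives $E|u'\xi|^k\le2\,k!\,K^k|u|^k$. By Hölder's inequality, Lemma 3 applies to $U_i=\xi_i/\sqrt m$ with $\tau=4K^3/\sqrt m$. Condition (4.2) implies $d^{5/2}\le m$ and $1/\delta\le m$. On an enlarged probability space there is therefore $G\sim N(0,I)$ with

$$P(|S-G|>\epsilon)\le\frac{\delta}{4mM},\qquad \epsilon=\frac{C_1d^{5/2}\log(mM)}{\sqrt m},\tag{A.4}$$

where $C_1$ depends only on $K$.

Let $\tilde S=S$ if $|S-G|\le\epsilon$, and $\tilde S=G$ otherwise. Choose a version $\Pi(u,\cdot)$ of the law of $\tilde S$ given $G=u$ that is carried by $\{x:|x-u|\le\epsilon\}$ for every $u$. Define

$$f(u)=\int F(x,u)\,\Pi(u,dx).$$

This is a nonrandom Borel function of at most linear growth. By (3.2), (A.3) and (A.4),

$$|Ef(G)-\Delta_{12}|=|Ea(\tilde S)-Ea(S)|\le\delta.\tag{A.5}$$

Consider the following four events.

1. The inequalities (4.1) hold for $f$ at $G$. This fails with probability at most $\alpha$, by Theorem 1.
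2. $|G|\le c$. This fails with probability at most $\delta$, by Gaussian concentration.
3. $|S-G|\le\epsilon$. This fails with probability at most $\delta/2$, by (A.4).
4. $\|\hat\Sigma-I\|_F\le C_2d/\sqrt{m\delta}$. For a suitable $C_2$ depending on $K$, this fails with probability at most $\delta/2$, by (A.1).

It remains to show that $\Delta_{12}\in\mathcal I$ when all four occur.

Put $\eta=\epsilon/\sqrt v+C_2d/\sqrt{m\delta}$. Since $c\le C\sqrt{d\log(2/\delta)}$, condition (4.2) gives

$$\eta\,\big(c+\sqrt{d/v}\big)\le C\,C_0^{-1/2}\,\delta^{3/2}\sqrt{\log(2/\delta)}\le C\,C_0^{-1/2}\,\delta.\tag{A.6}$$

We choose $C_0$ large enough for the two uses of (A.6) that follow.

Fix $t\ge0$ and let $r=(1+\delta)t+\delta$. Take any $u$ and $x$ with $|u-G|\le t$ and $|x-u|\le\epsilon$. By (A.6),

$$|\hat\Sigma^{-1/2}(x-S)|\le(1+\eta)(t+2\epsilon)\le r,$$

so $x\in\mathcal B_r$. Also $|u|\le c+r$. Lemma 2 and (A.6) then give

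$$|F(x,u)-A|\le(c+r)\rho+\delta(1+r)s .$$

Integrating over $\Pi(u,dx)$, we obtain

$$A_-(r)+\delta\ \le\ f(u)\ \le\ A_+(r)-\delta\qquad\text{whenever }|u-G|\le t .$$

Set $t=|\zeta+z|$ and average over $\zeta$. By the first event,

$$E_\zeta A_-(r_\zeta)+\delta\ \le\ Ef(G)\ \le\ E_\zeta A_+(r_\zeta)-\delta .$$

Together with (A.5), this shows that $\Delta_{12}\in\mathcal I$. ∎

### A.3 Proof of Theorem 3

Here $C$ may also depend on $K_1$ and $\alpha$.

For each model, the minimized weighted loss is a minimum of affine functions of $x$. It is therefore concave, and the slope of a minimizing function is a supergradient. The difference of the two minima is $\Lambda(x)=a(x)+g(x)'x$, so

$$\Lambda(x)-\Lambda(S)=\int_0^1g\{S+t(x-S)\}'(x-S)\,dt.\tag{A.7}$$

Let $\lambda=\max(1,\|\hat\Sigma\|^{1/2})$. With suprema over $x\in\mathcal B_r$, define

$$\begin{aligned}
Q(\Gamma)={}&\lambda r\sup|\Gamma(x)|
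+v^{-1/2}\sup\big|E_*\big[\{\Gamma(x^*)-\Gamma(S+\sqrt v\,G^*)\}'G^*\big]\big|\\
&+\lambda(c+r)\sup|\Gamma(x)-E_*\Gamma(x^*)|
+\lambda(1+r)\sup\{|\Gamma(x)|^2+E_*|\Gamma(x^*)|^2\}^{1/2}.
\end{aligned}$$

The constant $g(0)$ contributes nothing to $\hat b$ or $\rho$. By (A.2) and (A.7), both $A_+(r)-A(\mathbf 1)$ and $A(\mathbf 1)-A_-(r)$ are at most

$$\{r+\sqrt2\,\delta(1+r)\}\,|\hat\Sigma^{1/2}g(0)|+\delta+Q(\Gamma).\tag{A.8}$$

Now put $r=r_\zeta$ and take expectations over $\zeta$ and the data. Since $E\hat\Sigma\preceq I$, the first term of (A.8) has expectation at most $(\kappa+C\delta)\sqrt m\,\omega$.

To bound $Q$, let $N=\lambda(c+r+|S|)$. On $\mathcal B_r$ we have $|x|\le N$ and $(E_*|x^*|^4)^{1/4}\le3N$. By (A.1) and $m\ge d^2$, every fixed moment of $\lambda$, $r$ and $N/c$ is bounded by a constant. We consider four kinds of map.

If $|\Gamma(x)|\le K_1|x|$, each term of $Q$ is at most $CN^2/\sqrt v$. Hence $EQ\le Cc^2/\sqrt v$.

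If $|\Gamma(x)|\le K_1|x|^2/\sqrt m$, each term is at most $CN^3/\sqrt{vm}$. Hence $EQ\le Cc^3/\sqrt{vm}$, which is at most $C\delta$ by (4.2).

If $\Gamma$ is $K_1$-Lipschitz and vanishes at zero, then

$$Q\le C\lambda^2\big\{(1+r)N+r\sqrt{d/v}+(c+r)\sqrt{vd}\big\}.$$

Hence $EQ\le C(c/\sqrt v+c^2\sqrt v)$.

If $\Gamma(x)=Hx$, the second and third terms of $Q$ vanish, and

$$Q\le C\lambda(1+r)\{|HS|+\lambda(1+r)\|H\|_F\}.$$

Since $E|HS|^2=\|H\|_F^2$, we get $EQ\le C\|H\|_F$.

The first bound proves (a). Because $Q$ is subadditive in $\Gamma$, the second and third prove (b), and the second and fourth prove (c). ∎

### A.4 Proof of Theorem 4

We use a standard mixture argument (see Low, 1997). Suppose that a prior on $\mu$ gives a marginal law of $S$ within total variation $1/10$ of $N(0,I)$. Suppose also that $|\Delta_{12}(\mu)-\Delta_{12}(0)|\ge l$ with prior probability at least $9/10$.

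Under $\mu=0$, the interval $\mathcal J$ then contains a point at distance at least $l$ from $\Delta_{12}(0)$ with probability at least $2/3-1/5$. It also contains $\Delta_{12}(0)$ with probability at least $2/3$. Therefore

$$E_0|\mathcal J|\ge2l/15.\tag{A.9}$$

Two kinds of prior satisfy the total variation condition. One is a point mass with $|\mu|=1/5$. The other has independent, equiprobable coordinates $\pm t_k$ in an orthonormal basis, with $\sum t_k^4\le1/16$. Its chi-square divergence is $\prod\cosh(t_k^2)-1\le e^{1/32}-1$, so its total variation distance is below $0.09$.

(i) By (A.7), $\Lambda(x)=\Lambda(0)+g(0)'x+x'Hx/2$. It follows that

$$\Delta_{12}(\mu)=E_\mu\{\Lambda(S)-g(S)'(S-\mu)\}=\Lambda(\mu)-\tfrac12\operatorname{tr}H .$$

If $g(0)\ne0$, one of the points $\pm g(0)/(5|g(0)|)$ gives (A.9) with $l=|g(0)|/5$. This proves (i) when $|g(0)|\ge\|H\|_F/64$.

Otherwise, we may suppose that the positive eigenvalues $h_k$ of $H$ carry at least half of $\|H\|_F^2$, the negative case being symmetric. Take $t_k^2=h_k/(4\|H\|_F)$ along their eigenvectors, and $t_k=0$ in the other directions. Then $\mu'H\mu/2\ge\|H\|_F/16$. By Chebyshev's inequality, $|g(0)'\mu|\le2|g(0)|$ with probability at least $15/16$. Thus (A.9) holds with $l=\|H\|_F/32$.

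(ii) Let $O_i\sim N(\mu/\sqrt m,I_d)$ and $\ell(\theta,O)=|\theta|^2-2\theta'O$. Let $\Theta_2=\{0\}$, and let $\Theta_1$ consist of the origin and the sphere of radius $2\sqrt{d/m}$. Maximum likelihood gives

$$a(x)=4d\,1\{|x|>\sqrt d\},\qquad g(x)=-4\sqrt d\,\frac{x}{|x|}\,1\{|x|>\sqrt d\},$$

so $|g(x)|\le4|x|$. Take $t_k^2=1/(4\sqrt d)$ for all $k$. Then $|\mu|^2=\sqrt d/4$, and

$$\Delta_{12}(\mu)=4d\,P_\mu(|S|^2>d)+O(d^{3/4}).$$

By the central limit theorem, the probability tends to $\Phi\{1/(4\sqrt2)\}$, whereas it tends to $1/2$ at $\mu=0$. So (A.9) holds with $l$ a fixed positive multiple of $d$. ∎

### A.5 Proof of Proposition 1

Let $T$ list the indicators of the values of $(n_i,Z_i)$, together with each indicator multiplied by each product of two entries of $(y_i,X_i)$. Then (2.1) is linear in $T$, with coefficients bounded on $\Theta_j$.

The coordinates of $T$ are subexponential. On the finite-dimensional space of their centered linear combinations, the subexponential norm is equivalent to the standard deviation. This gives Assumption 2. For quadratic polynomials in a Gaussian vector, the equivalence holds with an absolute constant.

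The forms of Assumption 3 are preserved under differences, so we treat one model at a time. Write $\ell(\theta,O)=R(\theta)+\chi(\theta)'\xi$, and let $\theta(t)$ be the chosen minimizer of $R(\theta)+\chi(\theta)'t$. The model contributes $\sqrt m\,\chi\{\theta(x/\sqrt m)\}$ to $g(x)$. Put $\bar\theta=\theta(0)$.

*Forms (b) and (c).* For small $t$, all minimizers lie in a convex neighborhood of $\bar\theta$ on which the objective is uniformly strongly convex. Adding the first-order optimality inequalities at $t$ and $t'$ gives $|\theta(t)-\theta(t')|\le C|t-t'|$.

Thus $\chi\{\theta(t)\}$ is Lipschitz on a ball about zero. Extend it by composing with the projection onto that ball. Since $\chi$ is bounded, the error outside the ball is at most $C|t|^2$. Rescaling gives (b), and the same facts give (a).

If $\bar\theta$ is interior, the implicit function theorem makes $\theta(t)$ smooth near zero. Taylor's theorem and boundedness give (c). The model contributes $-\dot\chi\,\ddot R^{-1}\dot\chi'$ to $H$, where $\dot\chi$ and $\ddot R$ are the Jacobian and Hessian at $\bar\theta$.

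For a correct normal model, the information identity reads $\dot\chi'\dot\chi=2\ddot R$. The contribution is then $-2$ times the projection onto the span of the scores. For nested models this gives the value $\|H\|_F=2\sqrt q$ quoted in Section 4.2.

*Form (a) when the true moments are included.* In this case $\bar\theta$ has the true conditional mean and covariance. Let

$$\varepsilon=y-X\bar\beta,\qquad W=|X(\beta-\bar\beta)|^2+\|V(\theta)-V(\bar\theta)\|_F^2 .$$

By compactness and (2.1),

$$R(\theta)-R(\bar\theta)\ge EW/C,\qquad \{\ell(\theta,O)-\ell(\bar\theta,O)\}^2\le CW(1+|\varepsilon|^4+\|X\|^2).$$

Both $EW$ and $E\{W(1+|\varepsilon|^4+\|X\|^2)\}$ are nonnegative quadratic forms in $\beta-\bar\beta$ and the finitely many matrices $V(\theta)-V(\bar\theta)$. They have the same null space and are therefore comparable. It follows that

$$|\chi(\theta)-\chi(\bar\theta)|^2\le C\{R(\theta)-R(\bar\theta)\}.$$

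At $\theta=\theta(t)$, optimality gives $R(\theta)-R(\bar\theta)\le|t|\,|\chi(\theta)-\chi(\bar\theta)|$. Hence $|\chi\{\theta(t)\}-\chi(\bar\theta)|\le C|t|$, which is (a). ∎
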